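\documentclass[a4paper,11pt,abstract=on]{scrartcl}

\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\herA}{A^{\textup{H}}}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Optimal Trade-Off Between Storage and Forward Products for Computing Adjoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

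\begin{abstract}
Adjoint-free methods for generalized Rayleigh quotients and operator norms are used when a matrix $A\in\RR^{d\times d}$ can be applied to vectors, but can be neither transposed nor stored. We determine what an exact adjoint product costs in this situation. For $0<\rho<1$, one pass over the columns and $d^{\sqrt{4-\rho^2}+o(1)}$ stored numbers suffice to obtain every later product $A^\tT y$ from $d^\rho$ forward products. No exact method has a smaller storage exponent, even if it is adaptive, nonlinear and randomized. We find the exponent over the whole range of product counts. In particular, halving the $d$ products of the naive method takes storage $d^{\sqrt3+o(1)}$. The proof shows that such methods are equivalent to decompositions of the transposition map, to which recent tensor techniques apply. As a consequence, the generalized Rayleigh quotient can be maximized with an asymptotically optimal number $d+o(d)$ of forward products in storage $d^{\sqrt3+o(1)}$.
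\end{abstract}

\textbf{Keywords.}
adjoint-free computation $\cdot$
generalized Rayleigh quotient $\cdot$
matrix--vector complexity $\cdot$
memory--query trade-off $\cdot$
tensor decomposition

\textbf{MSC.} 65F15 $\cdot$ 65Y20 $\cdot$ 15A69 $\cdot$ 68Q17

\section{Introduction}\label{sec:intro}
The subject of this paper is the cost of the adjoint product $y\mapsto A^\tT y$ when $A\in\RR^{d\times d}$ is given only by a routine for forward products $x\mapsto Ax$. Our guiding application is the generalized Rayleigh quotient problem
\begin{equation}\label{eq:quotient}
    \mathcal R(A,B)=\max_{v\in\RR^d\setminus\{0\}}\frac{\scp{v}{Av}}{\scp{v}{Bv}}
\end{equation}
with symmetric positive definite $B$, where the gradient of the objective contains $A^\tT v$. Adjoint products are also needed for operator norms and least squares problems. They are often missing in operator learning \cite{BHOT} and in tomography, where the implemented backprojection need not be the adjoint of the implemented projection \cite{BLSW}.

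If the code of the routine is accessible, reverse mode differentiation provides the adjoint \cite{GW}. For a black box, one can either store $A$ or compute the entries $\scp{Ae_j}{y}$ of $A^\tT y$ with $d$ forward products. A mixture of the two takes $t$ products and $d(d-t)$ stored numbers. Random search methods avoid adjoint products altogether and keep only a few vectors. Such methods were developed by Bresch, Lorenz, Schneppe and Winkler \cite{BLSW} for the operator norm and by Bresch, Melnyk, Schoen and Steidl \cite{BMSS} for \eqref{eq:quotient}, and they converge linearly under a spectral gap \cite{BM}. Each sampled direction yields one directional derivative, so that the rate in \cite{BMSS} contains a factor of order $d$.

Part of this loss is unavoidable, as the lower bounds for transpose-free computation in \cite{DEM,HHT} show. These bounds do not restrict the storage and therefore end at $d$ products. They leave open whether a method that cannot store $A$ has to pay about $d$ products once, or again for every adjoint product. A sketch alone is not enough, since a linear sketch needs $\Omega(d^2)$ numbers even to approximate $\norm A$ within a constant factor \cite{LW}.

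We answer this question. Let $S$ be the least number of stored reals that allows every product $A^\tT y$ to be computed from $t$ forward products. Up to a factor $d^{o(1)}$ in $S$, Theorem~\ref{thm:main} establishes the parallelogram law
\begin{equation}\label{eq:law}
    \ln^2S+\ln^2t=2\ln^2d+2\ln^2(d-t),\qquad 1\le t\le d-2,
\end{equation}
together with its analogue for tall matrices. For fixed $\rho,c\in(0,1)$, this gives the following values.
\begin{center}
\begin{tabular}{lccc}
\toprule
products per adjoint & $d^{\rho}$ & $cd$ & $d-d^{\rho}$\\
\midrule
storage when keeping columns & $\Theta(d^2)$ & $\Theta(d^2)$ & $d^{1+\rho}$\\
optimal storage & $d^{\sqrt{4-\rho^2}+o(1)}$ & $d^{\sqrt3+o(1)}$ & $d^{\sqrt{1+2\rho^2}+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}
Thus the storage exponent $\sqrt3$ is a threshold. Below it, an adjoint product costs $(1-o(1))d$ forward products. Above it, a power of $d$ is saved, and Krylov methods for \eqref{eq:quotient} can be run with $d+o(d)$ forward products in total.

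The main new step is an equivalence. Up to a factor two in the storage, methods for the adjoint are the same as identities which write transposition as a short sum of two-sided matrix products plus a map of low rank. In tensor form, such identities are known from Hurwitz's sum-of-squares problem \cite{HWY}. For that problem, Hrube\v s \cite{Hrubes} obtained the first polynomially subquadratic bound. The exponent $\sqrt2$ was reached in \cite[Thm.~35]{Ring} by a decomposition with ranks of Hardy--Ramanujan size. We give a self-contained construction of this kind, because we need unequal dimensions and entries that can be generated in little storage. We do not claim the square decomposition as new. Our lower bound for the identities uses the Euclidean tensor prices of OpenAI \cite{OpenAI}, and it adapts the argument by which Cao, Qi and Wang \cite{CQW} bound the rigidity of Walsh--Hadamard matrices.

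The results concern product counts and storage for large $d$. The remaining arithmetic is polynomial in $d$, but we make no claim of practical efficiency.

\paragraph{Outline of the Paper}
Section~\ref{sec:prelim} fixes the computational model. The algorithm is given in Section~\ref{sec:algorithm}, and Section~\ref{sec:optimality} shows that every other method can be converted into it. In Section~\ref{sec:storage}, we determine its storage and prove \eqref{eq:law}. Section~\ref{sec:rayleigh} returns to problem \eqref{eq:quotient}. Two technical lemmas are proved in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}
We first relate \eqref{eq:quotient} to adjoint products and then define the two objects that will turn out to be equivalent. We write $\scp{\cdot}{\cdot}$ for the Euclidean and the Frobenius inner product, and $e_j$ for the standard basis vectors. The letter $C$ denotes absolute constants.

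\subsection{Generalized Rayleigh Quotients}
As in \cite{BMSS}, let $\herA\coloneqq\frac12(A+A^\tT)$ and $r(A,B,v)\coloneqq\scp{v}{Av}/\scp{v}{Bv}$. Then $\mathcal R(A,B)$ is the largest eigenvalue of $B^{-1}\herA$. We denote the smallest one by $\lambda_{\min}$ and the condition number of $B$ by $\kappa(B)$. On the manifold $\scp{v}{Bv}=1$, the function $f(v)=\scp{v}{Av}$ has the Riemannian gradient $\grad f(v)=P_v(Av+A^\tT v)$, where $P_v$ projects orthogonally onto $(Bv)^\perp$. Conversely,
\[
    A^\tT v=\grad f(v)-Av+\bigl(2\scp{v}{Av}-\scp{v}{\grad f(v)}\bigr)Bv .
\]
Hence a gradient and an adjoint product have the same cost, up to one product with each of $A$ and $B$.

\subsection{Adjoint Schemes}
From now on until Section~\ref{sec:rayleigh}, we allow $A\in\RR^{n\times d}$ with $n\ge d$. A map between Euclidean spaces is called \emph{piecewise Lipschitz} if its domain is a countable union of Borel sets on each of which it is Lipschitz continuous. This class contains the arithmetic operations, roots and elementary functions, and it is closed under composition and countable Borel case distinctions. It therefore contains every map computed by a terminating program with these operations and comparisons.

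An \emph{$(S,t)$-scheme} consists of piecewise Lipschitz maps $\Phi\colon\RR^{n\times d}\to\RR^S$, $\chi_1,\dots,\chi_t$ and $\Psi$. The vector $\Phi(A)$ is stored before $y\in\RR^n$ is known. Given $y$, the scheme computes
\[
    x^k=\chi_k(\Phi(A),y,b^1,\dots,b^{k-1})\in\RR^d,\qquad b^k=Ax^k,\qquad k=1,\dots,t,
\]
and returns $\Psi(\Phi(A),y,b^1,\dots,b^t)$. We require that the output equals $A^\tT y$ on a set of pairs $(A,y)$ of positive Lebesgue measure. The least $S$ for which an $(S,t)$-scheme exists is denoted by $S(n,d,t)$.

\begin{remark}[Scope of the Model]
The definition is generous in order to make the lower bound strong. It charges neither for computing $\Phi(A)$ nor for working storage. It also covers randomized methods that are jointly measurable in the input and the random seed. Indeed, if such a method succeeds with positive probability for each $(A,y)$, then by Tonelli's theorem some fixed seed gives a scheme. Our algorithm uses none of this freedom.
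\end{remark}

\subsection{Splittings of the Transposition}
A \emph{$(t,s)$-splitting} on $\RR^{n\times q}$ consists of matrices $M_k,N_k,U_l\in\RR^{q\times n}$ and $W_l\in\RR^{n\times q}$ such that
\begin{equation}\label{eq:splitting}
    Z^\tT=\sum_{k=1}^tN_kZM_k+\sum_{l=1}^s\scp{W_l}{Z}\,U_l
    \qquad\text{for all } Z\in\RR^{n\times q}.
\end{equation}
For example, $Z^\tT=JZJ+\tr(Z)I_2$ with $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ is a $(1,1)$-splitting on $\RR^{2\times2}$. Let $s(n,q,t)$ be the least possible $s$. Clearly, $s(n,q,t)\le nq$. Inserting $Z=e_{i'}e_j^\tT$ and reading off the entry $(j',i)$, we see that \eqref{eq:splitting} is equivalent to
\begin{equation}\label{eq:entrywise}
    \delta_{ii'}\delta_{jj'}=\sum_{k=1}^tM_k(j,i)\,N_k(j',i')+\sum_{l=1}^sU_l(j',i)\,W_l(i',j)
\end{equation}
for all $i,i'\in\{1,\dots,n\}$ and $j,j'\in\{1,\dots,q\}$.

\section{New Algorithm for Adjoint Products}\label{sec:algorithm}
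When \eqref{eq:splitting} is applied to a vector $y$, the first sum needs $t$ forward products and the second one needs $s$ stored numbers. Algorithm~\ref{alg:adjoint} adds one observation: each of these products can handle a further column of $A$ at the same time. Thus a splitting is only needed for $q=d-t$ columns.

\begin{algorithm}[ht]
\caption{Adjoint product from $t$ forward products}\label{alg:adjoint}
\begin{algorithmic}[1]
\Statex \textbf{Given:} a $(t,s)$-splitting on $\RR^{n\times q}$, where $q=d-t$
\Statex \textbf{Setup} (once)
\State Evaluate $Ae_1,\dots,Ae_d$ one after another, and accumulate
\[
    \omega_l\coloneqq\sum_{j=1}^q\scp{W_le_j}{Ae_j},\quad l=1,\dots,s,
    \qquad g\coloneqq\sum_{k=1}^tN_kAe_{q+k}
\]
\Statex \textbf{Evaluation} for $y\in\RR^n$
\State Initialize $u\coloneqq\sum_{l=1}^s\omega_lU_ly-g$
\For{$k=1,\dots,t$}
\State Evaluate $b^k\coloneqq Ax^k$ for $x^k\coloneqq(M_ky,e_k)\in\RR^q\times\RR^t$
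\State Update $u\coloneqq u+N_kb^k$, keep $\beta_k\coloneqq\scp{b^k}{y}$ and discard $b^k$
\EndFor
\State Return $\bigl(u,\ \beta_1-\scp{u}{M_1y},\dots,\beta_t-\scp{u}{M_ty}\bigr)\in\RR^d$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
Let $1\le t<d$. Algorithm~\ref{alg:adjoint} returns $A^\tT y$ for all $A$ and $y$. It is an $(s+q,t)$-scheme whose setup takes $d$ forward products. Apart from the access to the entries of the splitting, it needs working storage $O(n)$.
\end{theorem}

\begin{proof}
Write $A=[Z,a^1,\dots,a^t]$ with $Z\in\RR^{n\times q}$. Then $\omega_l=\scp{W_l}{Z}$, $g=\sum_kN_ka^k$ and $b^k=ZM_ky+a^k$. By \eqref{eq:splitting}, the final value of $u$ is
\[
    \sum_{l=1}^s\scp{W_l}{Z}U_ly+\sum_{k=1}^tN_kZM_ky=Z^\tT y .
\]
Therefore $\beta_k-\scp{u}{M_ky}=\scp{b^k-ZM_ky}{y}=\scp{a^k}{y}$, which are the remaining entries of $A^\tT y$. Only $\omega$ and $g$ are kept between evaluations. The vectors $M_ky$ are recomputed in the last line, so a bounded number of further vectors suffices.
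\end{proof}

\section{Optimality of the Algorithm}\label{sec:optimality}
Algorithm~\ref{alg:adjoint} stores linear functionals of $A$, and its queries are nonadaptive and affine in $y$. We now show that this special form loses at most a factor two. The proof differentiates a general scheme twice, first in $A$ and then in $y$. The second derivative need not exist for the scheme itself, so we take it on an algebraic set obtained from the first one.

\begin{theorem}\label{thm:equivalence}
Let $1\le t<d$ and $q=d-t$. Then
\[
    \max\{s(n,q,t),\,q\}\le S(n,d,t)\le s(n,q,t)+q .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:algorithm}. For the lower bound, consider an $(S,t)$-scheme.

\emph{Step 1: Reduction to Lipschitz maps.}
Divide the domain of each of the maps $\Phi,\chi_k,\Psi$ into countably many disjoint Borel sets on which it is Lipschitz. Classify the pairs $(A,y)$ with correct output by the sequence of pieces that the run visits. There are countably many classes, so one of them, say $\Omega$, has positive measure. Replace each map by a Lipschitz extension of its restriction to the visited piece. This does not change the runs on $\Omega$.

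Now the error $\mathcal E(A,y)$, that is, the output minus $A^\tT y$, is locally Lipschitz and vanishes on $\Omega$. A locally Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set \cite[\S~3.1]{EG}. By Fubini's theorem, there are a matrix $A_0$ and a set $Y\subset\RR^n$ of positive measure such that $\Phi$ is differentiable at $A_0$ and $\mathrm D\mathcal E(A_0,y)=0$ for all $y\in Y$. The space
\[
    \cH\coloneqq\ker\mathrm D\Phi(A_0)\subset\RR^{n\times d}
\]
has codimension at most $S$ and does not depend on $y$.

\emph{Step 2: Differentiation in $A$.}
Fix $y\in Y$, and let $x^1,\dots,x^t$ be the queries of the run on $(A_0,y)$. Let $H\in\cH$ satisfy $Hx^k=0$ for all $k$. We compare this run with the one on $(A_0+\varepsilon H,y)$ as $\varepsilon\to0$. The stored vector changes by $o(\varepsilon)$. If the first $k-1$ answers change by $o(\varepsilon)$, then so does the $k$th query, because $\chi_k$ is Lipschitz. The $k$th answer is then
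\[
    (A_0+\varepsilon H)(x^k+o(\varepsilon))=A_0x^k+o(\varepsilon).
\]
By induction, all answers change by $o(\varepsilon)$, and hence so does the output. Since $\mathrm D\mathcal E(A_0,y)=0$, we conclude that $H^\tT y=0$.

For $y\ne0$, it follows that $\cH$ meets the space $\{yw^\tT: w\perp x^1,\dots,x^t\}$ only in zero. This space has dimension at least $q$, which proves $S\ge q$. It also follows that the linear map $H\mapsto H^\tT y$ on $\cH$ factors through $H\mapsto(Hx^1,\dots,Hx^t)$. Thus there are $N_1,\dots,N_t\in\RR^{d\times n}$, depending on $y$, with
\begin{equation}\label{eq:variety}
    H^\tT y=\sum_{k=1}^tN_kHx^k\qquad\text{for all }H\in\cH .
\end{equation}

\emph{Step 3: Differentiation in $y$.}
The set of all tuples $(y,x^1,\dots,x^t,N_1,\dots,N_t)$ that satisfy \eqref{eq:variety} is real algebraic. Hence it is a finite union of smooth submanifolds \cite[Prop.~2.9.10]{BCR}. Its projection to the variable $y$ contains $Y$. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. From now on, $(y,x^k,N_k)$ denotes this point.

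Choose a linear right inverse of the differential of the projection. It maps each $\dot y\in\RR^n$ to a tangent vector $(\dot y,\dot x^k,\dot N_k)$, where $\dot x^k=M_k\dot y$ for fixed matrices $M_k\in\RR^{d\times n}$. Differentiating \eqref{eq:variety} along this vector gives
\begin{equation}\label{eq:tangent}
    H^\tT\dot y=\sum_{k=1}^tN_kHM_k\dot y+\sum_{k=1}^t\dot N_kHx^k
    \qquad\text{for all }H\in\cH,\ \dot y\in\RR^n .
\end{equation}

\emph{Step 4: Removal of $t$ columns.}
Take $P\in\RR^{q\times d}$ with $PP^\tT=I_q$ and $Px^k=0$ for all $k$. Let $Z\in\RR^{n\times q}$ be such that $H=ZP$ lies in $\cH$. Then the last sum in \eqref{eq:tangent} vanishes, and multiplication by $P$ yields
\[
    Z^\tT=\sum_{k=1}^t(PN_k)\,Z\,(PM_k).
\]
These $Z$ form a subspace of codimension at most $S$. So the difference of the two sides is a linear map of rank at most $S$ on $\RR^{n\times q}$, and it can be written as $\sum_{l=1}^S\scp{W_l}{Z}U_l$. This is a $(t,S)$-splitting.
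\end{proof}

\section{Storage Bounds}\label{sec:storage}
It remains to determine $s(n,q,t)$. In this section, let $n\ge3$, $2\le q\le n$ and $1\le t\le n$, and abbreviate
\[
    a\coloneqq\ln n,\quad b\coloneqq\ln q,\quad \tau\coloneqq\ln t,\qquad
    E_0\coloneqq\sqrt{2a^2+2b^2-\tau^2},\quad E\coloneqq\min\{a+b,E_0\}.
\]
Note that $b,\tau\le a\le E$.

\subsection{Upper Bound}
We label rows and columns by integer partitions. A partition is written as $\lambda=(\lambda_1,\lambda_2,\dots)$, where $\lambda_k$ is the number of parts equal to $k$. We set
\[
    |\lambda|\coloneqq\sum_kk\lambda_k,\qquad
    \xi^\lambda\coloneqq\prod_k\xi_k^{\lambda_k},\qquad
    w_\lambda\coloneqq\prod_k\frac1{k^{\lambda_k}\lambda_k!}.
\]
Let $p(h)$ be the number of partitions with $|\lambda|=h$. With $c_0\coloneqq\pi\sqrt{2/3}$ and some $c_1>0$, the classical estimates \cite{HR}, \cite[Ch.~14]{Apostol} give
\begin{equation}\label{eq:HR}
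    c_1h^{-1}e^{c_0\sqrt h}\le p(h)\le e^{c_0\sqrt h},\qquad h\ge1 .
\end{equation}
Further, let $\bar p(\theta)$ be the number of pairs $(\nu,j)$ of a partition, possibly empty, and an integer $j\ge0$ with $|\nu|+j\le\theta$. Then $\bar p(0)=1$ and $\bar p(\theta)\le(\theta+1)^2e^{c_0\sqrt\theta}$.

The generating function in the next proof is the four-point function of a free boson, and \eqref{eq:crossing} is its crossing symmetry, see \cite{DMS}. No knowledge of this background is needed. For the square case, compare \cite[Thm.~35]{Ring}.

\begin{lemma}\label{l:construction}
Let $h,h'\ge1$ satisfy $p(h)\ge n$ and $p(h')\ge q$, and put $L\coloneqq2h+2h'$. For all integers $\theta,\theta'\ge0$ with $\theta+\theta'=L-1$, there is a $(\bar p(\theta),\bar p(\theta'))$-splitting on $\RR^{n\times q}$.
\end{lemma}

\begin{proof}
Consider the formal power series
\begin{gather*}
    K_0\coloneqq-\ln(1-z\alpha\beta),\qquad
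    K_1\coloneqq-\ln\Bigl(1-\frac{(z-1)\alpha\beta}{(1-\alpha)(1+\beta)}\Bigr),\\
    K_2\coloneqq-\ln\Bigl(1-\frac{z(1-z)\alpha\beta}{(1-z\alpha)(1+z\beta)}\Bigr).
\end{gather*}
Each has the form $K=\sum_{k,l\ge1}K^{kl}(z)\alpha^k\beta^l$ with polynomials $K^{kl}$. We associate with it the bilinear form $K[\xi,\eta]\coloneqq\sum_{k,l\ge1}K^{kl}(z)\xi_k\eta_l$. Take four sequences $\xi,\eta,\xi',\eta'$ of indeterminates, of which those with index above $L$ may be set to zero, and define
\[
    Q\coloneqq K_0[\xi,\xi']+K_0[\eta,\eta']+K_1[\xi,\eta]+K_1[\xi',\eta']+K_2[\xi,\eta']+K_2[\xi',\eta].
\]
For $|\lambda|=|\lambda'|=h$ and $|\mu|=|\mu'|=h'$, let $T_z(\lambda,\mu,\lambda',\mu')$ be the coefficient of $\xi^\lambda\eta^\mu(\xi')^{\lambda'}(\eta')^{\mu'}$ in $e^Q$. It is a polynomial in $z$. We need three properties.

First, $K_1$ and $K_2$ vanish at $z=1$, whereas $K_0[\xi,\xi']$ becomes $\sum_k\xi_k\xi'_k/k$. Hence
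\begin{equation}\label{eq:at one}
    T_1(\lambda,\mu,\lambda',\mu')=w_\lambda w_\mu\,\delta_{\lambda\lambda'}\delta_{\mu\mu'} .
\end{equation}

Second, the substitution $(z,\alpha,\beta)\mapsto(1/z,z\alpha,z\beta)$ fixes $K_0$ and interchanges $K_1$ and $K_2$. So replacing $z$ by $1/z$ in $Q$ and multiplying every indeterminate of index $k$ by $z^k$ has the same effect as interchanging $\eta$ and $\eta'$. This gives
\begin{equation}\label{eq:crossing}
    z^L\,T_{1/z}(\lambda,\mu,\lambda',\mu')=T_z(\lambda,\mu',\lambda',\mu).
\end{equation}
In particular, $T_z$ has degree at most $L$.

Third, for $\varphi(\beta)\coloneqq(1+\beta)/(1+z\beta)$, direct multiplication shows that
\[
    1-z\varphi(\alpha)\varphi(\beta)=\frac{1-z}{(1+z\alpha)(1+z\beta)}\,e^{-K_0},
    \qquad
    1-z\alpha\varphi(\beta)=(1-z\alpha)\,e^{-K_2}.
\]
Take logarithms in $\QQ[[z,\alpha,\beta]]$. Up to monomials that are not divisible by $\alpha\beta$, the series $\sum_{m\ge1}\frac{z^m}m\varphi(\alpha)^m\varphi(\beta)^m$ equals $K_0$, and $\sum_{m\ge1}\frac{z^m}m\alpha^m\varphi(\beta)^m$ equals $K_2$. Let $\varphi_{m,l}(z)$ be the coefficient of $\beta^l$ in $\varphi(\beta)^m$, which is a polynomial in $z$, and put
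\[
    \ell_m(\xi,\eta)\coloneqq\xi_m+\sum_{l\ge1}\varphi_{m,l}(z)\,\eta_l .
\]
Then we obtain
\[
    Q=K_1[\xi,\eta]+K_1[\xi',\eta']+\sum_{m\ge1}\frac{z^m}m\,\ell_m(\xi,\eta)\,\ell_m(\xi',\eta'),
\]
and therefore
\begin{equation}\label{eq:expansion}
    e^Q=\sum_\nu w_\nu z^{|\nu|}\,G_\nu(\xi,\eta)\,G_\nu(\xi',\eta'),
    \qquad
    G_\nu(\xi,\eta)\coloneqq e^{K_1[\xi,\eta]}\prod_m\ell_m(\xi,\eta)^{\nu_m},
\end{equation}
where $\nu$ runs over all partitions.

Let $G_{\nu,j}(\lambda,\mu)$ be the coefficient of $z^j\xi^\lambda\eta^\mu$ in $G_\nu$, and let $T_{\le\theta}$ be the sum of the coefficients of $z^0,\dots,z^\theta$ in $T_z$. By \eqref{eq:expansion},
\begin{equation}\label{eq:low part}
    T_{\le\theta}(\lambda,\mu,\lambda',\mu')
    =\sum_{|\nu|+j\le\theta}G_{\nu,j}(\lambda,\mu)\cdot
    \Bigl(w_\nu\sum_{j'=0}^{\theta-|\nu|-j}G_{\nu,j'}(\lambda',\mu')\Bigr).
\end{equation}
This is a sum of $\bar p(\theta)$ products of a function of $(\lambda,\mu)$ and a function of $(\lambda',\mu')$. By \eqref{eq:crossing}, the remaining coefficients of $T_z(\lambda,\mu,\lambda',\mu')$, those of $z^{\theta+1},\dots,z^L$, add up to $T_{\le\theta'}(\lambda,\mu',\lambda',\mu)$. Now \eqref{eq:at one} yields
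\begin{equation}\label{eq:final identity}
    \delta_{\lambda\lambda'}\delta_{\mu\mu'}
    =\frac{T_{\le\theta}(\lambda,\mu,\lambda',\mu')}{w_\lambda w_\mu}
    +\frac{T_{\le\theta'}(\lambda,\mu',\lambda',\mu)}{w_\lambda w_\mu}.
\end{equation}
Each of $w_\lambda$ and $w_\mu$ depends on one index only and can be absorbed into one factor of every product. Restricting to the first $n$ partitions of $h$ and the first $q$ partitions of $h'$ in lexicographic order, we arrive at \eqref{eq:entrywise}.
\end{proof}

The matrices of this splitting together have more entries than $A$, so they must not be stored. The following lemma, proved in Appendix~\ref{sec:proofs}, allows us to generate each entry when it is needed.

\begin{lemma}\label{l:entries}
The entries of the splitting in Lemma~\ref{l:construction} are rational numbers of modulus at most $e^{O(L\ln L)}$. Each can be computed from its indices with $e^{O(\sqrt L)}$ arithmetic operations in storage $L^{O(1)}$.
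\end{lemma}

Next, we choose the parameters.

\begin{lemma}\label{l:upper}
There is a $(t,s)$-splitting on $\RR^{n\times q}$ with $s\le e^E(\ln n)^C$, each entry of which can be computed with $n^{O(1)}$ operations in storage $(\ln n)^{O(1)}$.
\end{lemma}

\begin{proof}
If $E=a+b$, take the trivial splitting with $s=nq$. So let $E=E_0$. Choose $h$ and $h'$ minimal in Lemma~\ref{l:construction}. By \eqref{eq:HR}, we have $L=O(\ln^2n)$, and there is some $\Lambda=O(\ln\ln n)$ with
\[
    c_0\sqrt h\le a+\Lambda,\qquad c_0\sqrt{h'}\le b+\Lambda,\qquad
    \bar p(\theta)\le e^{c_0\sqrt\theta+\Lambda}\quad\text{for }0\le\theta<L .
\]
Let $\theta\le L-1$ be maximal with $\bar p(\theta)\le t$, and pad the first sum of the splitting with zero matrices. If $\theta=L-1$, then $s=\bar p(0)=1$. Otherwise, $t<\bar p(\theta+1)$ gives $c_0\sqrt{\theta+1}\ge\tau-\Lambda$ and thus $c_0^2(\theta+1)\ge\tau^2-2\tau\Lambda$. For $\theta'=2h+2h'-(\theta+1)$, it follows that
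\[
    c_0^2\theta'\le2(a+\Lambda)^2+2(b+\Lambda)^2-\tau^2+2\tau\Lambda
    \le E^2+10a\Lambda+4\Lambda^2\le(E+5\Lambda)^2 .
\]
Hence $s=\bar p(\theta')\le e^{E+6\Lambda}$. The claim on the entries is Lemma~\ref{l:entries}.
\end{proof}

\subsection{Lower Bound}
A \emph{tensor on} a finite set $X\subset\RR^2$ of sites is an element of $\bigotimes_{x\in X}V_x$, where the $V_x$ are finite-dimensional complex spaces. Products of two such tensors are formed site by site. A \emph{wire} of dimension $m$ between two sites is the tensor $\sum_{k=1}^me_k\otimes e_k$ on these sites, with one-dimensional spaces at all others.

We use the following theorem of OpenAI, which goes back to \cite{OpenAI}. We quote the part that we need from the formulation in \cite[Thm.~2.1]{CQW}, rescaled to natural logarithms.

\begin{theorem}[\cite{OpenAI}, {\cite[Thm.~2.1]{CQW}}]\label{thm:prices}
There is an assignment of prices $\pr(F)\in[-\infty,\infty)$ to all tensors $F$ on all finite sets $X\subset\RR^2$ of at least two sites with the following properties.
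\begin{itemize}
\item[i)] The price is additive under tensor products. It does not increase when linear maps are applied at single sites, and it does not change when an unused site is added.
\item[ii)] A wire of dimension $m$ between $x$ and $x'$ has the price $\norm{x-x'}\ln m$.
\item[iii)] Let $\delta_X$ be half the perimeter of the convex hull of $X$. Then $F\mapsto e^{\pr(F)/\delta_X}$ is subadditive. In particular, $\pr(F_1+F_2)\le\max\{\pr(F_1),\pr(F_2)\}+\delta_X\ln2$.
\end{itemize}
\end{theorem}

The left-hand side of \eqref{eq:entrywise} consists of two crossing wires. Following the idea of \cite[Lemmas~2.2 and~3.2]{CQW}, we show that both sums on the right-hand side would be cheaper if $s$ and $t$ were too small.

\begin{lemma}\label{l:lower}
Every $(t,s)$-splitting on $\RR^{n\times q}$ satisfies $\ln s\ge E-18\sqrt{\ln n}$.
\end{lemma}

\begin{proof}
Put $\Delta\coloneqq\sqrt{2(a+b)}\le2\sqrt a$ and $\tau'\coloneqq\max\{\tau,a-b\}\le a$, so that $E^2=2a^2+2b^2-(\tau')^2$. We show that $\ln s\ge E-9\Delta$.

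Read \eqref{eq:entrywise} as an identity of matrices with row index $(i,j)$ and column index $(i',j')$. The left-hand side has rank $nq$. Each term of the first sum has rank at most one, and each term of the second sum has rank at most $q^2$. Since $t\le n\le nq/2$, we get $s\ge n/(2q)$, and in particular $s\ge1$. If $\tau'+2\Delta\ge a+b$, then $b\le2\Delta$, and we conclude that
\[
    \ln s\ge a-b-\ln2\ge E-4\Delta-\ln2\ge E-9\Delta .
\]

Otherwise, we have $a-b<\tau'+2\Delta<a+b$. Then there are linearly independent unit vectors $u,v\in\RR^2$ with $\norm{au+bv}=\tau'+2\Delta$. Place the indices $i,j,i',j'$ at the sites $u,v,-u,-v$, and write \eqref{eq:entrywise} as $F=F_1+F_2$. By i) and ii), we have $\pr(F)=2a+2b$. The four sites form a rectangle with $\delta_X=\norm{u+v}+\norm{u-v}\le2\sqrt2$.

To estimate $\pr(F_1)$, we use only that $\norm{au+bv}>\tau+\Delta$. Let $x$ be the positive multiple of $au+bv$ of length $\Delta/(a+b)<1$. Join $x$ to $u$ and $v$ by wires of dimensions $n$ and $q$, and join $-x$ to $-u$ and $-v$ in the same way. Finally, join $x$ to $-x$ by a wire of dimension $t$. Apply the linear functional with coefficients $M_k(j,i)$ at $x$, and the one with coefficients $N_k(j',i')$ at $-x$. This turns the product of the five wires into $F_1$. Since $\norm{u-x}\le\frac12(1+\norm{u-x}^2)=1-\scp ux+\frac12\norm x^2$, and likewise for $v$, we obtain
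\begin{align*}
    \pr(F_1)&\le2a\norm{u-x}+2b\norm{v-x}+2\tau\norm x\\
    &\le\pr(F)-2\bigl(\norm{au+bv}-\tau\bigr)\norm x+(a+b)\norm x^2\\
    &\le\pr(F)-\frac{\Delta^2}{a+b}=\pr(F)-2 .
\end{align*}
If we also had $\norm{au-bv}>\ln s+\Delta$, the same construction with $-v$ in place of $v$ would give $\pr(F_2)\le\pr(F)-2$. This contradicts iii), because $2\sqrt2\ln2<2$. Hence, by the parallelogram identity and $\tau'+\Delta\le a+b\le2E$,
\[
    (\ln s+\Delta)^2\ge2a^2+2b^2-(\tau'+2\Delta)^2
    =E^2-4\Delta(\tau'+\Delta)\ge E(E-8\Delta).
\]
This implies $\ln s+\Delta\ge E-8\Delta$.
\end{proof}

\subsection{The Optimal Trade-Off}
Combining the above results, we obtain the main theorem.

\begin{theorem}\label{thm:main}
Let $n\ge d$ and $1\le t\le d-2$, and put
\[
    \Sigma\coloneqq\min\Bigl\{n(d-t),\ \exp\sqrt{2\ln^2n+2\ln^2(d-t)-\ln^2t}\Bigr\}.
\]
Then
\[
    \Sigma\,e^{-18\sqrt{\ln n}}\le S(n,d,t)\le\Sigma\,(\ln n)^C .
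\]
The upper bound is attained by the deterministic Algorithm~\ref{alg:adjoint} and includes all of its working storage. The algorithm is correct for all $A$ and $y$. It uses $d$ forward products in the setup and $t$ forward products per evaluation, and both phases take $n^{O(1)}$ arithmetic operations.
\end{theorem}

\begin{proof}
For $q=d-t$, we have $\Sigma=e^E\ge n$. The lower bound follows from Theorem~\ref{thm:equivalence} and Lemma~\ref{l:lower}. The upper bound follows from Theorem~\ref{thm:algorithm} and Lemma~\ref{l:upper}, where the entries of the splitting are generated on demand.
\end{proof}

For $n=d$, we have $t(d-t)\ge d/2$, that is, $\tau\ge a-b-\ln2$. This gives $E_0\le a+b+\ln2$, so that the minimum can be dropped and \eqref{eq:law} follows. In particular, with the storage $O(d)$ assumed in \cite{BLSW}, an exact adjoint product or Riemannian gradient at an arbitrary point costs $d-d^{o(1)}$ forward products.

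\begin{remark}[The Case $t=d-1$]
The restriction $t\le d-2$ is necessary. For $n=d$ and $y\ne0$, query an orthonormal basis $x^1,\dots,x^{d-1}$ of $y^\perp$. Then $\scp{x^k}{A^\tT y}=\scp{Ax^k}{y}$ and $\scp{y}{A^\tT y}=\norm y^2\bigl(\tr A-\sum_k\scp{x^k}{Ax^k}\bigr)$. So it suffices to store the trace.
\end{remark}

\begin{remark}[Finite Precision]
The upper bound does not rely on packing information into long numbers. By Lemma~\ref{l:entries}, all coefficients have modulus $e^{O(\ln^3n)}$, and Algorithm~\ref{alg:adjoint} consists of a bounded number of layers of sums of products. For $\norm A,\norm y\le1$, small absolute errors in the coefficients, the forward products and the intermediate results are therefore amplified by at most $e^{O(\ln^3n)}$. Thus $O(\ln^3n+\ln(1/\varepsilon))$ bits per number give $A^\tT y$ up to an error $\varepsilon$, provided that the forward routine delivers this precision. The lower bound is proved for exact outputs only. We do not know whether it persists for approximate adjoints.
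\end{remark}

\section{Application to Generalized Rayleigh Quotients}\label{sec:rayleigh}
By Theorem~\ref{thm:main}, any method with $k$ adjoint products can be run without the adjoint at the expense of $d+kt$ forward products. This applies, for instance, to Krylov methods for the operator norm and for least squares problems. We carry out the details for \eqref{eq:quotient}, where, as in \cite{BMSS}, the inverse of $B$ is unavailable too.

The inverse is the cheaper of the two missing operations. The next lemma is a variant of the Krylov--Hankel representation of inverses from computer algebra, see \cite{EGGSV}. It is a statement about exact arithmetic, and a proof is included in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{l:inverse}
Let $B\in\RR^{d\times d}$ be symmetric positive definite and $1\le t\le d$. After a randomized setup with $d$ products with $B$, which succeeds almost surely, each vector $B^{-1}y$ can be computed from $2(t-1)$ products with $B$. The total storage is $O(d^2/t)$.
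\end{lemma}

\begin{algorithm}[ht]
\caption{Adjoint- and inverse-free Krylov method}\label{alg:krylov}
\begin{algorithmic}[1]
\State Run the setups of Algorithm~\ref{alg:adjoint} for $A$ and of Lemma~\ref{l:inverse} for $B$
\State Sample $v^0\sim\cN(0,I_d)$
\For{$j=0,\dots,k$}
\State Compute $w^j\coloneqq\frac12(Av^j+A^\tT v^j)$ using Algorithm~\ref{alg:adjoint}
\State If $j<k$, compute $v^{j+1}\coloneqq B^{-1}w^j$ using Lemma~\ref{l:inverse}
\EndFor
\State Return a maximizer $v$ of $r(A,B,\cdot)$ on $\operatorname{span}\{v^0,\dots,v^k\}$
\end{algorithmic}
\end{algorithm}

The last line of Algorithm~\ref{alg:krylov} is an eigenvalue problem of order at most $k+1$. Since $\herA v^j=w^j$ and $Bv^{j+1}=w^j$, it needs only the additional product $Bv^0$.

\begin{theorem}\label{thm:rayleigh}
Let $\varepsilon,\delta\in(0,1)$, and let the integers $k$ and $t\ge1$ satisfy
\[
    k\ge\frac1{\sqrt\varepsilon}\ln\frac{64\,d\,\kappa(B)}{\varepsilon\delta^3}
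    \qquad\text{and}\qquad 2(k+1)t\le d .
\]
Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:krylov} fulfills
\begin{equation}\label{eq:accuracy}
    \mathcal R(A,B)-r(A,B,v)\le\varepsilon\,\bigl(\mathcal R(A,B)-\lambda_{\min}\bigr).
\end{equation}
The algorithm uses at most $d+2(k+1)t$ forward products with each of $A$ and $B$, and storage at most $(\ln d)^C\exp\sqrt{4\ln^2d-\ln^2t}$.
\end{theorem}

\begin{proof}
There are $d+(k+1)(t+1)$ products with $A$ and $d+2k(t-1)+1$ products with $B$. In addition to the storage from Theorem~\ref{thm:main}, we need $O(d^2/t+kd)=O(d^2/t)$ numbers. This is within the claimed bound, since $(2\ln d-\ln t)^2\le4\ln^2d-\ln^2t$.

The error estimate is the standard Chebyshev argument, cf.~\cite{KW}. We may assume that $\mathcal R(A,B)>\lambda_{\min}$. Map the spectrum of $B^{-1}\herA$ affinely to numbers $1=x_1\ge\dots\ge x_d=0$, and expand $v^0=\sum_i\gamma_iu^i$ in a corresponding $B$-orthonormal eigenbasis. Then $\gamma_1=\scp{Bu^1}{v^0}$ is a centered Gaussian with variance at least $\norm{B^{-1}}^{-1}$, and $\EE\sum_i\gamma_i^2=\tr B\le d\norm B$. So each of the inequalities $\gamma_1^2\ge\delta^2/(4\norm{B^{-1}})$ and $\sum_i\gamma_i^2\le2d\norm B/\delta$ fails with probability at most $\delta/2$. Assume that both hold.

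Let $\phi(x)$ be the Chebyshev polynomial of degree $k$ evaluated at $x/(1-\varepsilon/2)$. Then $|\phi|\le1$ on $[0,1-\varepsilon/2]$ and $\phi(1)^2\ge\frac14(1+\sqrt\varepsilon)^{2k}\ge\frac14e^{k\sqrt\varepsilon}$. The vector $\sum_i\gamma_i\phi(x_i)u^i$ belongs to the search space. Hence the error divided by $\mathcal R(A,B)-\lambda_{\min}$ is at most
\[
    \frac{\sum_i\gamma_i^2\phi(x_i)^2(1-x_i)}{\sum_i\gamma_i^2\phi(x_i)^2}
    \le\frac\varepsilon2+\frac{\sum_i\gamma_i^2}{\gamma_1^2\phi(1)^2}
    \le\frac\varepsilon2+\frac{32\,d\,\kappa(B)}{\delta^3}\,e^{-k\sqrt\varepsilon}
    \le\varepsilon . \qedhere
\]
\end{proof}

To interpret the theorem, fix $0\le\gamma<1$, and let $\varepsilon=d^{-2\gamma-o(1)}$ and $\ln(\kappa(B)/\delta)\le d^{o(1)}$. We can take $k=d^{\gamma+o(1)}$ and $t=\lfloor d/(k\ln d)\rfloor$. Then \eqref{eq:accuracy} is reached with
\[
    d+O(d/\ln d)\ \text{ forward products}
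    \qquad\text{in storage}\qquad
    d^{\sqrt{4-(1-\gamma)^2}+o(1)} .
\]
The exponent is smaller than $2$ for every $\gamma<1$ and equals $\sqrt3$ for $\gamma=0$. With the naive adjoint, the same Krylov method would take about $dk$ products with $A$.

Finally, an elementary example in the spirit of the lower bounds in \cite{DEM,HHT} shows that the leading term $d$ is optimal as $\varepsilon,\delta\to0$, even with unlimited storage.

\begin{theorem}\label{thm:products}
Let $d\ge3$, $B=I_d$ and $\varepsilon<\frac12$. Suppose that a randomized algorithm uses at most $m$ forward products and, for every $A$, returns a vector satisfying \eqref{eq:accuracy} with probability at least $1-\delta$. Then
\[
    m+1\ge(1-\delta)(1-2\varepsilon)^2(d-1).
\]
\end{theorem}

\begin{proof}
We may assume that $m+1\le d-1$. Let $A=e_1w^\tT$, where $w$ is uniformly distributed on the unit sphere of $e_1^\perp$. Then $\mathcal R(A,I_d)=\frac12$ and $\lambda_{\min}=-\frac12$, and a product $Ax$ reveals only $\scp wx$.

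Condition on the random seed, and treat the output $v$, normalized to $\norm v=1$, as a last query. Project the queries onto $e_1^\perp$ and orthonormalize them, inserting a new direction whenever one is dependent on its predecessors. This gives $m+1$ orthonormal vectors, each determined by the inner products of $w$ with the earlier ones. Given these inner products, the remaining component of $w$ is uniform on a sphere in the orthogonal complement. So the $m+1$ inner products have the same joint law as $m+1$ fixed coordinates of $w$. If $P$ is the orthogonal projection onto the span of the vectors, then $\EE\norm{Pw}^2=(m+1)/(d-1)$.

On the other hand,
\[
    r(A,I_d,v)=v_1\scp wv\le|v_1|\sqrt{1-v_1^2}\,\norm{Pw}\le\tfrac12\norm{Pw}.
\]
Thus \eqref{eq:accuracy} forces $\norm{Pw}\ge1-2\varepsilon$, and Markov's inequality gives the claim.
\end{proof}

Whether the storage in Theorem~\ref{thm:rayleigh} is optimal for problem \eqref{eq:quotient} itself remains open. Theorem~\ref{thm:main} does not decide this, because a method for \eqref{eq:quotient} need not be able to apply $A^\tT$ to arbitrary vectors.

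\appendix
\section{Proofs}\label{sec:proofs}

\noindent\textbf{Lemma~\ref{l:entries}}
The entries of the splitting in Lemma~\ref{l:construction} are rational numbers of modulus at most $e^{O(L\ln L)}$. Each can be computed from its indices with $e^{O(\sqrt L)}$ arithmetic operations in storage $L^{O(1)}$.

\begin{proof}
The partition or pair $(\nu,j)$ belonging to an index is found by lexicographic enumeration within the stated bounds. Moreover, $1\le1/w_\lambda\le|\lambda|!$, since $|\lambda|!\,w_\lambda$ is the number of permutations of cycle type $\lambda$. By \eqref{eq:low part} and \eqref{eq:final identity}, it therefore suffices to treat the rational numbers $G_{\nu,j}(\lambda,\mu)$ with $|\nu|,j<L$.

For their size, replace all coefficients in $K_1[\xi,\eta]$ and $\ell_m(\xi,\eta)$ by their moduli, and evaluate at $z=1$ and $\xi_k=\eta_k=4^{-k}$. The majorants
\[
    -\ln\Bigl(1-\frac{2\alpha\beta}{(1-\alpha)(1-\beta)}\Bigr)
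    \qquad\text{and}\qquad
    \Bigl(\frac{1+\beta}{1-\beta}\Bigr)^m
\]
at $\alpha=\beta=\frac14$ show that the results are at most $\ln\frac97$ and $2^m$, respectively. Hence
\[
    |G_{\nu,j}(\lambda,\mu)|\le\tfrac97\cdot2^{|\nu|}\,4^{h+h'}\le2\cdot4^L .
\]

For their computation, consider the polynomial
\[
    \psi(\xi,\eta)\coloneqq\sum_{|\tilde\lambda|=h,\ |\tilde\mu|=h'}G_{\nu,j}(\tilde\lambda,\tilde\mu)\,\xi^{\tilde\lambda}\eta^{\tilde\mu}.
\]
Its value at a numerical point is the coefficient of $z^j\alpha^h\beta^{h'}$ in $G_\nu\bigl((\xi_k\alpha^k)_k,(\eta_l\beta^l)_l\bigr)$. By the product formula \eqref{eq:expansion}, this takes $L^{O(1)}$ operations with truncated power series in three variables.

Now apply to $\psi$ the forward difference of order $\lambda_k$ in each $\xi_k$ and of order $\mu_l$ in each $\eta_l$. A monomial $\xi^{\tilde\lambda}\eta^{\tilde\mu}$ survives only if $\tilde\lambda\ge\lambda$ and $\tilde\mu\ge\mu$ componentwise. Since $|\tilde\lambda|=|\lambda|$ and $|\tilde\mu|=|\mu|$, this forces equality. So the result is the constant $G_{\nu,j}(\lambda,\mu)\prod_k\lambda_k!\prod_l\mu_l!$. Taken at the origin, the difference is a signed binomial sum of the values of $\psi$ at the integer points $0\le\xi\le\lambda$, $0\le\eta\le\mu$. There are at most $\bar p(h)\,\bar p(h')=e^{O(\sqrt L)}$ such points, and they can be visited one at a time.
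\end{proof}

\noindent\textbf{Lemma~\ref{l:inverse}}
Let $B\in\RR^{d\times d}$ be symmetric positive definite and $1\le t\le d$. After a randomized setup with $d$ products with $B$, which succeeds almost surely, each vector $B^{-1}y$ can be computed from $2(t-1)$ products with $B$. The total storage is $O(d^2/t)$.

\begin{proof}
Sample a diagonal matrix $D$ and a vector $u$ with independent standard normal entries, and put
\[
    \tilde B\coloneqq DBD,\qquad K\coloneqq[u,\tilde Bu,\dots,\tilde B^{d-1}u].
\]
We have $\norm{B^{-1}}^{-1}D^2\preceq\tilde B\preceq\norm BD^2$. So for $D=\diag(1,\varepsilon,\dots,\varepsilon^{d-1})$ with small $\varepsilon>0$, the matrix $\tilde B$ has distinct eigenvalues and hence a cyclic vector. Thus $\det K$ is a nonzero polynomial in $(D,u)$, and $D$ and $K$ are invertible almost surely. In this case,
\[
    B^{-1}=DK\,\Gamma^{-1}K^\tT D,
    \qquad
    \Gamma\coloneqq K^\tT\tilde BK=\bigl(\scp{u}{\tilde B^{i+j+1}u}\bigr)_{i,j=0}^{d-1}.
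\]
In the setup, we compute $\tilde Bu,\dots,\tilde B^du$ successively. The $2d-1$ numbers that define the Hankel matrix $\Gamma$ are inner products of equal or consecutive vectors of this sequence, started at $u$. We keep these numbers, the diagonal of $D$, and the vectors $\tilde B^{jt}u$ with $0\le jt<d$.

For a vector $x$, the entries of $K^\tT x$ are $\scp{\tilde B^{jt}u}{\tilde B^ix}$ with $0\le i<t$, and they take $t-1$ products. The positive definite system with $\Gamma$ is solved by the conjugate gradient method in at most $d$ steps. This needs storage $O(d)$ and no products with $B$. Finally, for $c=(c_0,\dots,c_{d-1})$, we evaluate
\[
    Kc=\sum_{i=0}^{t-1}\tilde B^i\sum_{j:\,jt+i<d}c_{jt+i}\,\tilde B^{jt}u
\]
by Horner's rule with another $t-1$ products.
\end{proof}

\end{document}
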